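# When Is the Next Source Free? Admissible Multi-Source Shrinkage and a Stein Effect in Dimension Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dimension three or more, one source data set of unknown bias can be used to lower the risk for a Gaussian target mean at every parameter value. Sequential shrinkage methods repeat this step source by source. We ask whether the guarantee can be repeated too, and show that the answer depends on how the earlier sources were used. After full pooling, a further source can be used without harm if and only if the dimension is at least five, and we give a tuning-free update that does so. This follows from a complete characterization of the admissible linear estimators of a linear function of a normal mean. For hierarchical Bayes borrowing, including a rule that dominates the two-set James–Stein estimator, no further source can be used without harm in any dimension. For general priors on the discrepancy, we relate the answer to the polynomial equations satisfied by the support of the prior.

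## 1 Introduction

Auxiliary data reduce variance but may introduce bias. For a multivariate Gaussian mean, the danger can be removed altogether. Green and Strawderman (1991) showed that shrinking a target estimator toward an independent source estimator lowers the risk whatever the source mean is, provided that the dimension is at least three. In this sense the first source is free.

Jing, Chen, Duan, Wang and Zhang (2026) give a covariance-aware version of this guarantee and build a sequential algorithm on it. At each step, their algorithm treats the current estimate as a new target estimator and shrinks it toward one more source. They prove that it asymptotically attains an oracle risk under a separation condition. The construction raises a finite-sample question: *once an estimator has borrowed from some sources, can any update make the next source free as well?*

Classical shrinkage theory does not settle this, for two reasons. First, the current estimator is biased. A James–Stein step toward a source at distance $r$ gains an amount of order $r^{-2}$, but its cross term with the existing bias has order $r^{-1}$. Second, the source means are nuisance parameters, so admissibility criteria for a full mean vector do not apply.

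### 1.1 Main Contributions

We first reduce the question to the admissibility of the current estimator. We then answer it for every estimator with fixed matrix weights. Beyond the known condition for admissibility among linear rules, the criterion is $2a+b\le4$, where $a$ counts the directions that borrow nothing and $b$ counts those that borrow as much as possible. The result holds for any linear function of a normal mean.

In particular, the pooled estimator is admissible for the target mean exactly when $p\le4$. For $p\ge5$ we give a closed-form update with an explicit risk-improving interval.

We next treat data-adaptive weights in the two-set problem. Hierarchical normal priors on the discrepancy give rules that are admissible in every dimension, although they are translation equivariant. For arbitrary proper priors, no improvement is possible when $p\le4$. For compactly supported priors, an improvement exists whenever the algebraic normal directions of the support span at least five dimensions.

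### 1.2 Related Work

**Shrinkage and data integration.** Wang and Lin (2026) also prove dominance over the target-only estimator, and Chakraborty and Maity (2026) study the cost of adapting to unknown source biases. Zhang, Ham and Jasin (2026) determine when one more source improves a scalar oracle estimator that knows the biases. George (1986) and Bhagwat, Strawderman and George (2026) shrink toward several fixed points while dominating the sample mean. Here the biases are unknown, and the estimator to be dominated has already borrowed.

**Admissibility of linear estimators.** Cohen (1965, 1966) characterized the admissible linear estimators of one linear functional and of the whole normal mean. For general linear functions, Rao (1976) characterized admissibility within the linear class. The closest work on admissibility among all estimators is by Cheng (1982) and Wu (1986), whose originals we have not been able to consult. The conditions we know from that literature bound a single rank deficiency by two, which corresponds to $a+b\le2$ or $a\le2$. We claim no novelty for the sufficiency of the first or the necessity of the second. Theorem 1 shows that the exact boundary lies strictly between them.

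**Nuisance parameters.** Brown (1971) linked admissibility for a full normal mean to recurrence. Building on ideas of Brown, Berger (1976a,b) showed that nuisance coordinates affect the admissibility of best invariant estimators in non-normal location families. Estimated coordinates effectively count twice in his results, and our count $2a+b$ has the same scaling. In our setting the errors are normal, and the effect comes from the bias of the estimator.

Section 2 formulates the problem. Sections 3 and 4 treat fixed and data-adaptive weights, and Section 5 concludes. All proofs are in the supplementary materials.

## 2 Free Sources and Admissibility

We observe independent sample means $X_j\sim\mathcal N(\theta_j,V_j)$, $j=1,\dots,m$. The means $\theta_j\in\mathbb R^p$ are unrestricted, and the matrices $V_j\succ0$ are known. The risk of $\hat\theta$ is $\mathbb E\|\hat\theta-\theta_1\|_Q^2$, where $\|v\|_Q^2=v^\top Qv$ and $Q\succ0$. An estimator is *equivariant* if adding a common vector to all the $X_j$ adds that vector to the estimate. We say that *the next source is free* for $\hat\theta$ if some equivariant estimator based on $X_1,\dots,X_{m+1}$ has strictly smaller risk at every $(\theta_1,\dots,\theta_{m+1})$.

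The sequential algorithm does not itself provide such an improvement.

**Proposition 1.** *Let $p\ge4$ and $Q=V_1=V_2=V_3=I$. For some means, Algorithm 1 of Jing et al. (2026) has strictly larger risk when run on $X_1,X_2,X_3$ than when run on $X_1,X_2$.*

To study arbitrary updates, fix an estimator $\hat\theta$ with finite risk. Write $\mathcal R_Q(h)$ for the risk of $\hat\theta+h$ minus that of $\hat\theta$. The following is a form of a lemma of Shinozaki (1975), and it applies to any estimand in $\mathbb R^p$.

**Lemma 1.** *Let $Q,Q_0\succ0$ and $0<\tau\le\lambda:=\lambda_{\min}(Q_0^{-1}Q)$. For square-integrable $h$,*
$$\mathcal R_Q(\tau Q^{-1}Q_0h)\le\tau\mathcal R_{Q_0}(h)-\tau(1-\tau/\lambda)\,\mathbb E\|h\|_{Q_0}^2 .$$

Hence admissibility does not depend on $Q$. Moreover, $\hat\theta$ is admissible exactly when $\mathcal R_Q(h)\le0$ at all parameter values forces $h=0$ almost everywhere.

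**Proposition 2.** *Let $\hat\theta(X_1,\dots,X_m)$ be equivariant with finite risk. If it is inadmissible, then the next source is free. If it is admissible, then every estimator based on $X_1,\dots,X_{m+1}$ with nowhere larger risk equals $\hat\theta$ almost everywhere.*

The answer therefore depends neither on $Q$ nor on the precision of the new source.

## 3 Borrowing with Fixed Matrix Weights

We begin with a general linear model. Let $X\sim\mathcal N(\theta,\Sigma)$, with $\theta\in\mathbb R^n$ unrestricted and $\Sigma\succ0$ known. Let $K,L\in\mathbb R^{p\times n}$ with $\operatorname{rank}K=p$, and define
$$G=L\Sigma(K-L)^\top,\qquad a=p-\operatorname{rank}(K-L),\qquad b=\operatorname{rank}L-\operatorname{rank}G-a .$$

**Theorem 1.** *The estimator $LX$ of $K\theta$ is admissible among all estimators if and only if $G$ is symmetric positive semidefinite and*
$$2a+b\le4 .$$

Here $a$ is the number of directions in which $LX$ is unbiased. The integer $b$ counts the further directions in which $LX$ is nonconstant but uncorrelated with the estimated bias $(L-K)X$. When $K=\Sigma=I$ and $G$ is symmetric, we have $b=0$. The theorem then reduces to that of Cohen (1966): $L$ must be symmetric with eigenvalues in $[0,1]$, at most two of which equal one.

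We now return to $m\ge2$ data sets. Define the pooled estimator and the shrinkage path by
$$\bar V=\Big(\sum_{j=1}^mV_j^{-1}\Big)^{-1},\qquad\bar\theta=\bar V\sum_{j=1}^mV_j^{-1}X_j,\qquad\bar\theta_t=(1-t)X_1+t\bar\theta .$$

**Corollary 1.** *Let $\sum_jW_j=I$ and $G=W_1V_1-\sum_jW_jV_jW_j^\top$. Then $\sum_jW_jX_j$ is admissible for $\theta_1$ if and only if $G$ is symmetric positive semidefinite and*
$$\dim\ker G+\dim\bigcap_{j\ge2}\ker W_j^\top\le4 .$$
*In particular, the shrinkage path has three regimes.*

| Current estimator | The next source is free |
|---|---|
| Target only, $t=0$ | if and only if $p\ge3$ |
| Partial pooling, $0<t<1$ | in no dimension |
| Full pooling, $t=1$ | if and only if $p\ge5$ |

Informally, the number five arises as follows. Under a prior spread over a ball of radius $R$, the Bayes correction to a sample mean is the gradient of the log prior. Its integrated square has order $R^{p-2}$, which gives Stein's threshold. For the pooled estimator, the prior can include a small source bias that cancels this gradient. Only second derivatives remain, and the order becomes $R^{p-4}$.

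**Remark 1.** Theorem 1 also covers omitted variables. Let $y\sim\mathcal N(A\beta+B\gamma,I)$, where $\beta\in\mathbb R^p$ and $[A,B]$ has full column rank. The short regression $(A^\top A)^{-1}A^\top y$ has $G=0$ and $b=\operatorname{rank}(A^\top B)$. It is therefore admissible for $\beta$ exactly when $2p-\operatorname{rank}(A^\top B)\le4$.

### 3.1 A Tuning-Free Update after Pooling

For $s>0$, define
$$w=\frac{s}{s+\|X_{m+1}-\bar\theta\|^2_{\bar V^{-1}}},\qquad h_s=w\,(X_1-\bar\theta)+\frac{2(p-3)}{s}\,w^2\,(X_{m+1}-\bar\theta).$$
Let $\tau=\operatorname{Tr}(\bar V^{-1}V_1)-p>0$ and $\lambda=\lambda_{\min}(\bar VQ)$.

**Theorem 2.** *Let $p\ge5$ and $\hat\theta_s=\bar\theta+\lambda Q^{-1}\bar V^{-1}h_s$. For all means,*
$$\mathbb E\|\hat\theta_s-\theta_1\|_Q^2-\mathbb E\|\bar\theta-\theta_1\|_Q^2\le-\lambda\Big[\frac{2(p-2)(p-4)}{s}-\tau\Big]\mathbb E w^2 .$$

Every $s\in(0,2(p-2)(p-4)/\tau)$ thus gives a strict improvement. The midpoint needs no tuning and gains at least $\lambda\tau\,\mathbb Ew^2$. To illustrate, take $m=2$, $Q=\bar V^{-1}$, and three sets with equal means and covariances. By Jensen's inequality, the gain is then at least a fraction $1/16-o(1)$ of the pooled risk as $p\to\infty$.

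**Remark 2.** The first term of $h_s$ moves the estimate back toward the target sample. Some such return to the earlier data is unavoidable. Suppose that an update $h$ depends only on $(\bar\theta,X_{m+1})$, and fix the means of these two vectors. Then $\mathcal R_Q(h)$ is affine in the unrestricted vector $\theta_1-\mathbb E\bar\theta$, with slope $-2Q\,\mathbb Eh$. A harmless update must therefore have $\mathbb Eh\equiv0$, and completeness gives $h=0$.

## 4 Extension to Data-Adaptive Weights

Let $m=2$. Multiplying the data by $(V_1+V_2)^{-1/2}$ only changes $Q$, so we assume $V_1+V_2=I$. With $\xi=\theta_1-\theta_2$, the difference $Z=X_1-X_2\sim\mathcal N(\xi,I)$ is independent of $\bar\theta=X_2+V_2Z$. Every equivariant estimator has the form $\bar\theta+V_1\hat\xi(Z)$, and its risk is
$$\operatorname{Tr}(Q\bar V)+\mathbb E\|V_1(\hat\xi-\xi)\|_Q^2. \tag{1}$$
Let $\varphi$ be the standard normal density. Taking $\hat\xi$ to be the posterior mean under a prior $\pi$ gives
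$$\hat\theta_\pi=X_1+V_1\nabla\log g(Z),\qquad g=\pi*\varphi .$$
For proper $\pi$, this rule uniquely minimizes the $\pi$-average of (1). Any equivariant improvement must therefore come from a new source.

Jing et al. (2026) interpret their shrinkage path through the model $\xi\mid\gamma\sim\mathcal N(0,\gamma I)$. We first place a hyperprior on $\gamma$.

**Theorem 3.** *Let $\pi=\int\mathcal N(0,\gamma I)\,H(d\gamma)$. Suppose that either $H$ is a probability measure on $[0,\infty)$ other than the point mass at zero, or $H$ is Lebesgue measure on $[0,\infty)$ and $p\ge3$. Then $\hat\theta_\pi$ is admissible, so the next source is not free.*

The hyperprior may put any mass less than one on exact pooling. Lebesgue measure gives the harmonic prior $\|\xi\|^{2-p}$, whose Bayes rule dominates the James–Stein estimator of $\xi$ (Kubokawa, 1991). When $V_1=vI$ and $Q=I$, it follows from (1) that this $\hat\theta_\pi$ dominates both $X_1$ and the untruncated Green–Strawderman estimator. At $\xi=0$, its risk is within $2v^2$ of the pooled risk. This rule uses the first source safely and efficiently, yet every use of a second source increases its risk somewhere.

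We next consider general priors. Define
$$\mathcal V(\pi)=\operatorname{span}\{\nabla P(\xi):\ \xi\in\operatorname{supp}\pi,\ P\text{ a polynomial vanishing on }\operatorname{supp}\pi\},\qquad k(\pi)=\dim\mathcal V(\pi).$$

**Assumption 1.** The measure $\pi$ has compact support and is a finite sum of measures $\pi_i$. Each $\pi_i$ is concentrated on an affine subspace $A_i$ and is not singular with respect to Lebesgue measure on $A_i$. Point masses and $A_i=\mathbb R^p$ are allowed.

**Theorem 4.** *Let $\pi$ be a probability measure on $\mathbb R^p$.*

1. *If $p\le4$, then $\hat\theta_\pi$ is admissible.*
2. *If $\pi$ has compact support and $k(\pi)\ge5$, then $\hat\theta_\pi$ is inadmissible.*
3. *If Assumption 1 holds and $k(\pi)\le3$, then $\hat\theta_\pi$ is admissible for every $p$.*

Finitely supported priors and uniform distributions on spheres have $k(\pi)=p$. For these, the next source is free exactly when $p\ge5$. Mixing such a prior with any positive amount of the uniform distribution on a ball gives $k(\pi)=0$, and the next source is then never free. As an intermediate case, the uniform distribution on $\{\xi\in[-1,1]^p:\xi_1\cdots\xi_k=0\}$ has $k(\pi)=k$.

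## 5 Conclusion

The uniform guarantee of two-set shrinkage cannot be iterated in general. It survives full pooling from dimension five onward, whereas partial pooling and hierarchical Bayes borrowing exhaust it. These results concern exact dominance with known covariances. They do not conflict with asymptotic oracle guarantees, which allow a small increase in risk. Our classification is complete for linear rules. For Bayes rules under Assumption 1, the case $k(\pi)=4<p$ remains open.

## References

Barbour, A. D. (1990). Stein's method for diffusion approximations. *Probab. Theory Related Fields* 84, 297–322.

Berger, J. O. (1976a). Admissibility results for generalized Bayes estimators of coordinates of a location vector. *Ann. Statist.* 4, 334–356.

Berger, J. O. (1976b). Inadmissibility results for the best invariant estimator of two coordinates of a location vector. *Ann. Statist.* 4, 1065–1076.

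Bhagwat, P., Strawderman, W. E. and George, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.

Brown, L. D. and Hwang, J. T. (1982). A unified admissibility proof. In *Statistical Decision Theory and Related Topics III*. Academic Press.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.* 7, 345–356.

Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Cheng, P. (1982). Admissibility of simultaneous estimation of several parameters. *J. Systems Sci. Math. Sci.* 2, 176–195.

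Cohen, A. (1965). Estimates of linear combinations of the parameters in the mean vector of a multivariate distribution. *Ann. Math. Statist.* 36, 78–87.

Cohen, A. (1966). All admissible linear estimates of the mean vector. *Ann. Math. Statist.* 37, 458–463.

George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* 14, 188–205.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29, 1233–1263.

Green, E. J. and Strawderman, W. E. (1991). A James–Stein type estimator for combining unbiased and possibly biased estimators. *J. Amer. Statist. Assoc.* 86, 1001–1006.

Jing, W., Chen, X., Duan, Y., Wang, K. and Zhang, Y. (2026). Tuning-free covariance-aware sequential shrinkage for multi-source estimation. arXiv:2606.30615.

Karlin, S. (1958). Admissibility for estimation with quadratic loss. *Ann. Math. Statist.* 29, 406–436.

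Kubokawa, T. (1991). An approach to improving the James–Stein estimator. *J. Multivariate Anal.* 36, 121–126.

Rao, C. R. (1976). Estimation of parameters in a linear model. *Ann. Statist.* 4, 1023–1037.

Shinozaki, N. (1975). *A study of generalized inverse of matrix and estimation with quadratic loss.* Ph.D. thesis, Keio University.

Wang, R. and Lin, X. (2026). Divide-and-shrink: An efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981.

Wu, Q. G. (1986). Admissibility of linear estimators of regression coefficients in a general Gauss–Markoff model (in Chinese). *Acta Math. Appl. Sinica* 9, 251–256.

Zhang, Q., Ham, D. W. and Jasin, S. (2026). Combining past experimental data for efficient estimation: A shrinkage approach. arXiv:2611.27655.

---

# Supplementary Materials

We write $|\cdot|$ for the Euclidean or Frobenius norm and $A^+$ for the Moore–Penrose inverse. The density of $\mathcal N(0,A)$ is $\varphi_A$, and $\varphi_t=\varphi_{tI}$. Constants $c,C>0$ may change between occurrences. They may depend on the model and on $\pi$, but not on $\epsilon$, $\eta$ or $R$.

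## A Technical Proofs of the Theoretical Results

### A.1 Proof of the Results in Section 2

**Proof of Proposition 1.** In this setting, the algorithm moves a current estimate $\hat\theta$ with covariance proxy $vI$ by $t(X_j-\hat\theta)$, where
$$t=\min\Big\{\frac v{1+v},\frac{(p-1)v}{|X_j-\hat\theta|^2}\Big\}.$$
It then replaces $v$ by $(1-t)^2v+t^2$. Initially $v=1$, and every move has norm at most $\sqrt p$. For $p\ge4$, the first priority score is strictly decreasing in $|X_j-X_1|$, so the nearer source is used first.

Take $\theta_1=0$, $\theta_2=\rho e$ and $\theta_3=re$ for a unit vector $e$. Let $\hat\theta^{[1]}$, $t_1$ and $v_1$ result from the update toward $X_2$. Fix $\rho$ and let $r\to\infty$. Outside an event of probability $O(e^{-cr^2})$, all three noise vectors have norm at most $r/10$. In that case source 2 is used first, and $r$ times the second move is bounded and tends to $(p-1)v_1e$. By dominated convergence, $r$ times the change in risk tends to $2(p-1)\mathbb E[v_1e^\top\hat\theta^{[1]}]$.

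As $\rho\to\infty$, we have $\rho^2t_1\to p-1$ in every $L^q$ with $q<\infty$. Also $v_1=1-2t_1+2t_1^2$, $\hat\theta^{[1]}=X_1+t_1(X_2-X_1)$ and $\mathbb EX_1=0$. Hence $\rho\,\mathbb E[v_1e^\top\hat\theta^{[1]}]\to p-1>0$. Choose $\rho$ large and then $r$ large. ∎

**Proof of Lemma 1.** The left side equals $2\tau\,\mathbb E[(\hat\theta-\theta_1)^\top Q_0h]+\tau^2\,\mathbb E[h^\top Q_0Q^{-1}Q_0h]$. Now use $Q^{-1}\preceq\lambda^{-1}Q_0^{-1}$. ∎

**Proof of Proposition 2.** If $\hat\theta$ is inadmissible, Lemma 1 gives an estimator $\hat\theta'$ with strictly smaller risk everywhere. The estimator
$$X_{m+1}+\hat\theta'(X_1-X_{m+1},\dots,X_m-X_{m+1})$$
is equivariant. Given $X_{m+1}=x$, its risk is that of $\hat\theta'$ at $(\theta_j-x)_{j\le m}$. This is below the risk of $\hat\theta$, which is unchanged by a common shift.

Now let $\hat\theta$ be admissible, and let $\hat\theta''(X_1,\dots,X_{m+1})$ have nowhere larger risk. Fix $\theta_{m+1}=0$ and put $\hat\theta'=\mathbb E[\hat\theta''\mid X_1,\dots,X_m]$. The risk of $\hat\theta''$ is that of $\hat\theta'$ plus $\mathbb E\|\hat\theta''-\hat\theta'\|_Q^2$. Admissibility gives $\hat\theta'=\hat\theta$ almost everywhere, and the extra term must then vanish. ∎

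### A.2 Proof of the Results for Fixed Weights

**Proof of Theorem 1.** Replacing $(X,K,L)$ by $(\Sigma^{-1/2}X,K\Sigma^{1/2},L\Sigma^{1/2})$, we assume $\Sigma=I$. Put $M=K-L$, so that $G=LM^\top$.

*Step 1: the condition on $G$.* This part is due to Rao (1976). For $Q=I$, the risk of $L'X$ is $|L'|^2+|(K-L')\theta|^2$.

If $G$ is not symmetric, neither is $MK^\top=G^\top+MM^\top$. Some orthogonal $O$ near $I$ then satisfies $\operatorname{Tr}(OMK^\top)>\operatorname{Tr}(MK^\top)$. The choice $L'=K-OM$ has the same squared bias as $L$ and smaller variance.

If $v^\top Gv<0$ for a unit vector $v$, then $L'=L+\epsilon vv^\top M$ has no larger bias and smaller variance for small $\epsilon>0$. We may therefore assume $G=G^\top\succeq0$.

*Step 2: coordinates.* Both $\ker L^\top$ and $\ker M^\top$ lie in $\ker G$. They intersect trivially because $K$ has rank $p$. Thus $L^\top$ is injective on $\ker M^\top$, and $L^\top\ker G$ has dimension $a+b$.

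Choose $v_1,\dots,v_{a+b}\in\ker G$ so that the first $a$ span $\ker M^\top$ and the vectors $e_i=L^\top v_i$ are orthonormal. Let $U=[e_1,\dots,e_a]$ and $Y=[e_{a+1},\dots,e_{a+b}]$. For $u\in\mathbb R^a$ and $y\in\mathbb R^b$, put
$$N=1+|u|^2+|y|^4 .$$

*Step 3: inadmissibility when $2a+b\ge5$.* Let $u=U^\top X$, $y=Y^\top X$ and $D=(v_{a+i}^\top MX)_{i\le b}$. Write $d=\mathbb ED$ and $S=\operatorname{Cov}(D)$. Since $Me_i=Gv_i=0$, the vector $D$ is independent of $(u,y)$.

Complete the $v_i$ to a basis of $\mathbb R^p$ and take $Q=\sum_iv_iv_i^\top$. In the first $a+b$ of the coordinates $v_i^\top(\cdot)$, the estimand is $(\mathbb Eu,\mathbb Ey+d)$ and the estimator is $(u,y)$. We change only these coordinates. Define
$$w=\frac12\int_{|y|^2}^\infty\frac{dt}{1+|u|^2+t^2},\qquad h=\Big(-\frac{2u}N,\ wD-\frac yN\Big).$$
Then $\nabla_yw=-y/N$. The inequality $x^2+t^2\ge(x+t)^2/2$ with $x^2=1+|u|^2$ gives $0<w\le N^{-1/2}$. By Stein's identity, the expected inner product of $h$ with the estimation error is
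$$\mathbb E\Big[-\frac{2a+b}N+\frac{4(|u|^2+|y|^4)}{N^2}+d^\top\nabla_yw-w|d|^2+\frac{d^\top y}N\Big]\le-\mathbb E\Big[\frac1N+w|d|^2\Big],$$
because the two terms linear in $d$ cancel. Also,
$$\mathbb E|h|^2\le\mathbb E\Big[\frac{6+\operatorname{Tr}S}N+2w|d|^2\Big].$$
For $\epsilon=1/(6+\operatorname{Tr}S)$, adding $\epsilon h$ therefore changes the risk by at most $-\epsilon\,\mathbb E[1/N]<0$.

*Step 4: admissibility when $2a+b\le4$.* We take $Q=I$ and use the method of Blyth (1951). Let $\mathcal L$ be the range of $L^\top$ and $\Gamma=L^+G(L^+)^\top$. For $x=L^\top v\in\mathcal L$,
$$L\Gamma x=Gv=Mx,\qquad x^\top\Gamma x=v^\top Gv .$$
So the kernel of $\Gamma$ in $\mathcal L$ is spanned by the $e_i$. The columns of $LY$ are orthogonal to $\ker M^\top$, so there is a matrix $T$ with $MT=-LY$.

For $x\in\mathcal L$, now write $u=U^\top x$ and $y=Y^\top x$. Let $f=1-N^\epsilon$ with $0<\epsilon\le1/2$. Consider the finite prior
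$$\mu_\epsilon(dx)=\exp(f-x^\top\Gamma x/2)\,dx\ \text{ on }\mathcal L,\qquad\theta=x+T\nabla_yf .$$
All its moments are finite, and
$$M\theta=L\Gamma x-LY\nabla_yf. \tag{2}$$
Let $J$ be the Jacobian of $x\mapsto T\nabla_yf$, and let $P_{\mathcal L}$ be the orthogonal projector onto $\mathcal L$. The $x$-gradient of the joint density of $(x,X)$ integrates to zero, so
$$\mathbb E\big[U\nabla_uf+Y\nabla_yf-\Gamma x+(P_{\mathcal L}+J^\top)(X-\theta)\,\big|\,X\big]=0 .$$
Multiplying by $L$ and using (2) gives
$$\mathbb E[K\theta\mid X]-LX=\mathbb E\big[LU\nabla_uf+LJ^\top(X-\theta)\,\big|\,X\big].$$

Let $\rho_\epsilon$ be the $\mu_\epsilon$-integrated risk of $LX$ minus that of the Bayes rule. It equals the integrated squared norm of the left side. Direct differentiation gives $|\nabla_uf|+|\nabla\nabla_yf|\le C\epsilon N^{\epsilon-1/2}$. Applying Jensen's inequality and integrating out the Gaussian directions of $\mu_\epsilon$, we obtain
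$$\rho_\epsilon\le C\epsilon^2\int\psi(N)\,du\,dy,\qquad\psi(r)=r^{2\epsilon-1}e^{-r^\epsilon}.$$
The function $\psi$ is decreasing. For $r\ge1$, the set $\{N\le r\}$ has volume at most $Cr^{(2a+b)/4}\le Cr$. Hence
$$\rho_\epsilon\le C\epsilon^2\Big(1+\int_1^\infty\psi(r)\,dr\Big)\le C\epsilon .$$

Suppose that $LX+h$ has nowhere larger risk than $LX$. Both estimators are then within integrated squared distance $\rho_\epsilon$ of the Bayes rule, so $\int\mathbb E_\theta|h|^2\,d\mu_\epsilon\le4\rho_\epsilon\to0$. On $|x|\le1$, the prior density is bounded below and $\theta$ is bounded, uniformly in $\epsilon$. The last integral is therefore at least $c\int_{\mathbb R^n}|h(z)|^2e^{-|z|^2}dz$. Thus $h=0$ almost everywhere. ∎

**Proof of Corollary 1.** Apply Theorem 1 with $K=[I,0,\dots,0]$ and $L=[W_1,\dots,W_m]$. Since $\sum_jW_j=I$, we have $\operatorname{rank}L=p$ and $\ker(K-L)^\top=\bigcap_{j\ge2}\ker W_j^\top$. Hence $2a+b=a+\dim\ker G$.

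The vector $X_1-\bar\theta$ is independent of $\bar\theta$ and has covariance $V_1-\bar V\succ0$. For $\bar\theta_t$, this gives $G=t(1-t)(V_1-\bar V)$. So $(a,b)$ equals $(p,0)$, $(0,0)$ and $(0,p)$ in the three regimes, and Proposition 2 applies. ∎

**Proof of Theorem 2.** By Lemma 1, it suffices to treat $Q=\bar V^{-1}$. After a linear change of variables, $\bar V=Q=I$. Condition on $X_{m+1}$ and regard $w$ as a function of $\bar\theta$. Let $r=p-3$ and $D=X_1-\bar\theta$, so that $h_s=wD+r\nabla w$.

The vector $D$ is independent of $\bar\theta$. Its mean is $d=\theta_1-\mathbb E\bar\theta$, and its covariance has trace $\tau$. Stein's identity gives
$$\mathcal R_I(h_s)=\mathbb E\big[\tau w^2+2r\Delta w+r^2|\nabla w|^2+2(1-r+rw)\,d^\top\nabla w-w(2-w)|d|^2\big].$$
Maximizing over $d$ bounds the integrand by
$$\tau w^2+2r\Delta w+\frac{(r-1)^2+2rw}{w(2-w)}\,|\nabla w|^2 .$$
We have $|\nabla w|^2=4w^3(1-w)/s$ and $\Delta w=-2w^2(p-4+4w)/s$. Since $(1-w)/(2-w)\le1/2$, the last display is at most
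$$\tau w^2+\frac{4w^2}s\Big[-r(p-4)+\frac{(r-1)^2}2\Big]=\Big[\tau-\frac{2(p-2)(p-4)}s\Big]w^2 .\qquad∎$$

### A.3 Proof of the Results for Data-Adaptive Weights

Each $\hat\theta_\pi$ has finite risk, because $|\nabla\log g(z)|\le C(1+|z|)$. For scale mixtures, $|\nabla\log g(z)|\le|z|$ directly. For a general probability measure $\pi$, use $g(z)\ge ce^{-|z|^2}$ and Jensen's inequality:
$$\exp(|\nabla\log g(z)|^2/2)\le\mathbb E\big[e^{|z-\xi|^2/2}\mid Z=z\big]=\varphi(0)/g(z).$$

We write updates as $h(X_2,Z)$ and define $\mathcal I(\tilde g,g)=\int|\nabla\log(\tilde g/g)|^2\,\tilde g$. The next four lemmas are proved in Section A.4.

**Lemma 2.** *Let $\nu$ be a finite nonzero measure and $0\prec\Omega\preceq I$. Put*
$$\tilde g=\nu*\varphi_{I+\Omega},\qquad\phi_\Omega(x)=\exp\{-x^\top(V_2+V_2\Omega^{-1}V_2)^{-1}x/2\}.$$
*Suppose that $\mathcal I(\tilde g,g)<\infty$ and that $\hat\theta_\pi+h$ has nowhere larger risk than $\hat\theta_\pi$ for $Q=I$. Then*
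$$\iint|h|^2\phi_\Omega(x)\tilde g(z)\,dx\,dz\le2\iint|h|\,\Big|\nabla\log\frac{\tilde g}g\Big|\,\phi_\Omega(x)\tilde g(z)\,dx\,dz\le\frac{C\,\mathcal I(\tilde g,g)}{\sqrt{\det\Omega}}. \tag{3}$$

Since $\phi_\Omega\to1$ as $\Omega\to0$, Fatou's lemma shows that $\hat\theta_\pi$ is admissible if some sequence of pairs $(\nu,\Omega)$ satisfies
$$\Omega\to0,\qquad\tilde g\to g\text{ pointwise},\qquad\mathcal I(\tilde g,g)=o\big(\sqrt{\det\Omega}\big). \tag{4}$$

**Lemma 3.** *Let $\pi$ be a probability measure and $0\preceq\Omega\preceq\epsilon I$, with $\epsilon$ small. The ratio $r=(\pi*\varphi_{I+\Omega})/g$ satisfies $r\ge2^{-p/2}$ and $\int|\nabla r|^2g\le C\epsilon^2$. In particular, $\mathcal I(rg,g)\le C\epsilon^2$.*

The next lemma undoes a small Gaussian smoothing. It uses moment matching, as in Ghosal and van der Vaart (2001).

**Lemma 4.** *Let $\lambda$ be a finite measure satisfying Assumption 1, and let $\Pi$ be the orthogonal projector onto $\mathcal V(\lambda)^\perp$. Fix $\ell\ge1$ and $\beta\in(0,1)$. The following holds for all sufficiently small $\eta>0$. For every measure $\mu$ of mass at most one on $\operatorname{supp}\lambda\times[0,\eta]$, with first marginal $\mu_0$, there is a function $q$ with $|q|\le1$ such that*
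$$e=(\mu_0+q\lambda)*\varphi_{I+\eta\Pi}-\int\varphi_{I+\gamma\Pi}(\cdot-\xi)\,\mu(d\xi,d\gamma)$$
*satisfies $|e(z)|+|\nabla e(z)|\le\eta^\ell\exp(-\beta|z|^2/2)$ for all $z$.*

**Lemma 5.** *Let $\pi$ be a compactly supported probability measure. Let $f$ be smooth and bounded, with bounded derivatives and $\int fg=0$. There is a vector field $h$, given by an explicit integral formula in $f$, such that $\sup|h|\le C\sup|f|$ and $\operatorname{div}(gh)=-fg$ in distributions.*

**Proof of Theorem 3.** *Step 1: a finite hyperprior.* If $H$ is a probability measure, set $H_R=H$. In the Lebesgue case, we use a logarithmic cutoff as in Brown and Hwang (1982). Write $t=1+\gamma$, and set $H_R=\kappa^2H$ with $\kappa(t)=(1-\log t/\log R)_+$.

Let $g_R=\int\varphi_{1+\gamma}\,H_R(d\gamma)$. Then $g_R\to g$ pointwise as $R\to\infty$. We claim that $\mathcal I(g_R,g)\to0$, which needs proof only in the Lebesgue case.

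Given $z$, let $t,t'$ be independent with density $\varphi_t(z)/g(z)$ on $[1,\infty)$. Then $g_R=g\,\mathbb E\kappa^2$ and $\nabla g_R-g_R\nabla\log g=-zg\operatorname{Cov}(1/t,\kappa^2)$. Symmetrization and Cauchy–Schwarz give
$$\operatorname{Cov}(1/t,\kappa^2)^2\le\mathbb E\big[(1/t-1/t')^2(\kappa(t)-\kappa(t'))^2\big]\,\mathbb E\kappa^2 .$$
Since $g(z)\ge c(1+|z|)^{2-p}$, we have $\int|z|^2\varphi_t\varphi_{t'}/g\,dz\le C(t/t')^{p/2}$. For $p\ge3$, it follows that
$$\mathcal I(g_R,g)\le C\int_1^R\!\int_t^\infty\frac{\log^2(t'/t)}{t^2\log^2R}\Big(\frac t{t'}\Big)^{p/2}dt'\,dt\le\frac C{\log R}.$$

*Step 2: removing the variances below $\eta$.* Choose a compact interval $[2\gamma_0,\gamma_1]\subset(0,\infty)$ whose $H_R$-mass is bounded below for large $R$. Let $\beta=1/(1+2\gamma_0)$. For some $c>0$, uniformly over large $R$ and $\eta\le\min(\gamma_0,1)$,
$$\nu':=\int_{\gamma>\eta}\mathcal N(0,(\gamma-\eta)I)\,H_R(d\gamma)\ \ge\ \lambda:=c\,\mathrm{Leb}|_{[-1,1]^p},\qquad g_R(z)\ge c\exp(-\beta|z|^2/2).$$
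Apply Lemma 4 with this $\lambda$, for which $\Pi=I$. Take $\ell=p$ and $\mu=\delta_0\otimes H_R|_{[0,\eta]}$. The measure $\nu=\nu'+\mu_0+q\lambda$ is finite and nonnegative, and
$$\tilde g=\nu*\varphi_{1+\eta}=g_R+e .$$
For small $\eta$, we have $\tilde g\ge g_R/2$. Using $|\nabla\log g|\le|z|$, we obtain
$$\mathcal I(\tilde g,g)\le4\,\mathcal I(g_R,g)+4\int\frac{|\nabla e-e\nabla\log g|^2}{g_R}\le4\,\mathcal I(g_R,g)+C\eta^{2p}.$$
Let $\eta\to0$, and let $R\to\infty$ so fast that $\mathcal I(g_R,g)\le\eta^{2p}$. Then (4) holds with $\Omega=\eta I$. ∎

**Proof of Theorem 4.** *Part 1.* We use a two-stage argument in the spirit of Karlin (1958). Suppose that $\hat\theta_\pi+h$ has nowhere larger risk, and put $\alpha(x)=(\int|h(x,z)|^2g(z)\,dz)^{1/2}$.

Apply (3) with $\nu=\pi$ and $\Omega=\epsilon I$. In the notation of Lemma 3, $\tilde g\,\nabla\log(\tilde g/g)=g\nabla r$. Hence
$$\int\alpha^2\phi_\Omega\le C\epsilon^{2-p/2}\le C,\qquad\int\alpha^2\phi_\Omega\le C\epsilon\int\alpha\,\phi_\Omega .$$
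The first bound and Fatou's lemma give $\alpha\in L^2(\mathbb R^p)$. Since $p\le4$, we also have $\epsilon^2\int\phi_\Omega^2\le C$. The second bound therefore yields
$$\int\alpha^2\phi_\Omega\le C\epsilon\int_{|x|\le R}\alpha+C\Big(\int_{|x|>R}\alpha^2\Big)^{1/2}.$$
Letting $\epsilon\to0$ and then $R\to\infty$ shows that $\alpha=0$ almost everywhere.

*Part 2.* Let $k=k(\pi)\ge5$. Choose finitely many polynomials $P_i$ that vanish on $\operatorname{supp}\pi$ and whose gradients there span $\mathcal V(\pi)$. Put
$$F(\xi)=e^{-|\xi|^2/4}\sum_iP_i(\xi)^2,\qquad A=V_2\Big(\int\nabla^2F\,d\pi\Big)V_2 .$$
Then $F\ge0$. On the support, $F=0$, $\nabla F=0$ and $\nabla^2F=2e^{-|\xi|^2/4}\sum_i\nabla P_i\nabla P_i^\top$. Thus $A\succeq0$ has rank $k$.

The function $F$ is a finite linear combination of derivatives of $\varphi_2=\varphi*\varphi$. So $F=\hat F*\varphi$, where $\hat F$ is a polynomial times $\varphi$. For $\zeta\sim\mathcal N(0,I)$,
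$$\mathbb E[\zeta\hat F(\xi+\zeta)]=\nabla F(\xi),\qquad\mathbb E[(\zeta\zeta^\top-I)\hat F(\xi+\zeta)]=\nabla^2F(\xi).$$
Consequently,
$$\int\hat Fg=0,\qquad\int z\hat Fg=0,\qquad\int zz^\top\hat Fg=\int\nabla^2F\,d\pi. \tag{5}$$

For $R\ge1$, define
$$w(x)=\frac1{R^2+x^\top A^+x},\qquad\chi(x)=-\int w(x+V_2z)\hat F(z)g(z)\,dz .$$
The third derivatives of $w$ are bounded by $Cw^{5/2}\le Cw^2/R$. Also, $w(x+v)\le C(1+|v|^2)w(x)$. Taylor's formula and (5) give, uniformly in $x$,
$$\chi=-\tfrac12\operatorname{Tr}(A\nabla^2w)+O(w^2/R)=\big(k-4w\,x^\top A^+x\big)w^2+O(w^2/R).$$
Since $0\le w\,x^\top A^+x\le1$ and $k\ge5$, we can fix $R$ so large that $w^2/2\le\chi\le Cw^2$.

Let $f(x,z)=w(x+V_2z)\hat F(z)+\chi(x)$. Then $|f(x,z)|\le Cw(x)$, and $\int f(x,z)g(z)\,dz=0$ for every $x$. Because $\bar\theta=X_2+V_2Z$ is independent of $Z$, at every parameter value
$$\mathbb Ef(X_2,Z)=F(\xi)\,\mathbb Ew(\bar\theta)+\mathbb E\chi(X_2)\ge\tfrac12\,\mathbb Ew(X_2)^2 .$$

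Applying Lemma 5 for each $x$ gives a measurable $h$ with
$$|h(x,z)|\le Cw(x),\qquad\operatorname{div}_zh+h^\top\nabla\log g=-f .$$
Here $h$ is bounded and $\operatorname{div}_zh$ grows at most linearly, so Stein's identity applies in $X_1$ given $X_2$. With $Q=V_1^{-1}$,
$$\mathcal R_Q(\epsilon h)=-2\epsilon\,\mathbb Ef(X_2,Z)+\epsilon^2\,\mathbb E\|h\|_Q^2\le(-\epsilon+C\epsilon^2)\,\mathbb Ew(X_2)^2 .$$
For small $\epsilon$, this is negative at every parameter value.

*Part 3.* Apply Lemma 4 with $\lambda=\pi$, $\mu=\pi\otimes\delta_0$, $\ell=4p$ and $\beta=1/2$. Set
$$\epsilon=\eta^{2p},\qquad\nu=(1+q)\pi,\qquad\Omega=\eta\Pi+\epsilon(I-\Pi).$$
Then $\tilde g=g_1+e_1$, where $g_1$ and $e_1$ are the convolutions of $g$ and $e$ with $\mathcal N(0,\epsilon(I-\Pi))$. In particular, $\tilde g\to g$ pointwise as $\eta\to0$, and
$$\int(1+|z|)^2(|e_1|+|\nabla e_1|)\le C\epsilon^2 .$$

The functions $g$, $g_1$ and $\tilde g$ are Gaussian mixtures with centers in $\operatorname{supp}\pi$ and covariances at least $I$. Their logarithmic gradients are therefore bounded by $C(1+|z|)$. Moreover, $\tilde g\,\nabla\log(\tilde g/g_1)=\nabla e_1-e_1\nabla\log g_1$. Together with Lemma 3, these facts give
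$$\mathcal I(\tilde g,g)\le2\int\Big|\nabla\log\frac{\tilde g}{g_1}\Big|\,|\nabla e_1-e_1\nabla\log g_1|+2\int\Big|\nabla\log\frac{g_1}g\Big|^2(g_1+|e_1|)\le C\epsilon^2 .$$
Since $k(\pi)\le3$, we have $\sqrt{\det\Omega}\ge\epsilon^{3/2}\eta^{p/2}$. Hence $\mathcal I(\tilde g,g)/\sqrt{\det\Omega}\le C\eta^{p/2}\to0$, and (4) holds. ∎

### A.4 Proofs of the Technical Lemmas

**Proof of Lemma 2.** All terms in (3) scale linearly with the mass of $\nu$, so let $\nu$ be a probability measure. Consider the proper prior
$$\theta_2\sim\mathcal N(0,V_2\Omega^{-1}V_2),\qquad\theta_1=\theta_2+\Omega V_2^{-1}\theta_2+\xi',$$
where $\xi'\sim\nu$ is independent of $\theta_2$. With $\varepsilon_j=X_j-\theta_j$,
$$Z-\xi'=\Omega V_2^{-1}\theta_2+\varepsilon_1-\varepsilon_2 .$$
This Gaussian vector has covariance $I+\Omega$. Its covariance with $X_2=\theta_2+\varepsilon_2$ is $V_2-V_2=0$. The marginal density of $(X_1,X_2)$ is therefore proportional to $\phi_\Omega(x_2)\tilde g(x_1-x_2)$.

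Differentiating this density in $x_1$ shows that the Bayes rule is $\tilde\theta=X_1+V_1\nabla\log\tilde g(Z)$. Its Bayes risk is at most $\operatorname{Tr}V_1$. The Bayes risk of any other estimator exceeds this by its mean squared distance from $\tilde\theta$. Thus
$$\mathbb E|\hat\theta_\pi+h-\tilde\theta|^2\le\mathbb E|\hat\theta_\pi-\tilde\theta|^2<\infty .$$
Expanding and using $V_1\preceq I$ gives the first inequality in (3), with both sides finite. The second follows from the first, Cauchy–Schwarz, and $\int\phi_\Omega\le C(\det\Omega)^{-1/2}$. ∎

**Proof of Lemma 3.** Let $\omega=\varphi_{I+\Omega}/\varphi$, so that $\omega\ge2^{-p/2}$. Let $Z=\xi+\zeta$, with $\xi\sim\pi$ and $\zeta\sim\mathcal N(0,I)$ independent. Then $r(Z)=\mathbb E[\omega(\zeta)\mid Z]$ and
$$\nabla r(Z)=\mathbb E[\nabla\omega-\zeta(\omega-1)\mid Z]+\mathbb E[\omega-1\mid Z]\,\mathbb E[\zeta\mid Z].$$
Both $|\omega-1|$ and $|\nabla\omega|$ are at most $C\epsilon(1+|\zeta|^2)e^{\epsilon|\zeta|^2/2}$, so their $L^4$ norms are $O(\epsilon)$. The inequalities of Hölder and Jensen give $\mathbb E|\nabla r(Z)|^2\le C\epsilon^2$. Finally, $\mathcal I(rg,g)=\int|\nabla r|^2g/r$. ∎

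**Proof of Lemma 4.** *Step 1: a polynomial inequality.* Let $\mathcal T=\mathcal V(\lambda)^\perp$ and $v\in\mathcal T$. If a polynomial $P$ vanishes on $\operatorname{supp}\lambda$, then so does $\partial_vP$. By iteration and Taylor's formula, $P$ vanishes on $\operatorname{supp}\lambda+\mathcal T$. Taking $P=\prod_i\operatorname{dist}(\cdot,A_i)^2$ shows that this set lies in $\bigcup_iA_i$.

Let $B_0$ be the cube $[-1,1]^{\dim\mathcal T}$ in orthonormal coordinates on $\mathcal T$, and let $B=\operatorname{supp}\lambda+B_0$. We claim that, for some $C_0>1$,
$$\sup_B|P|\le C_0^n\int|P|\,d\lambda\qquad\text{whenever }n\ge1\text{ and }\deg P\le n. \tag{6}$$
It suffices to bound $P$ on each $B\cap A_i$. This is immediate if $A_i$ is a point.

Otherwise, $\lambda$ dominates a multiple of Lebesgue measure on a bounded set $S\subset A_i$ of positive volume in $A_i$. On a subset $S'$ of at least half that volume, $|P|$ is at most twice its average over $S$. The inequality of Brudnyi and Ganzburg (1973) states that, for a convex body $B'\subset\mathbb R^j$ and a measurable $S'\subset B'$ of positive volume,
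$$\sup_{B'}|P|\le\Big(\frac{4j\operatorname{vol}B'}{\operatorname{vol}S'}\Big)^n\sup_{S'}|P| .$$
Taking $B'$ to be a ball in $A_i$ containing $S$ and $B\cap A_i$ proves (6).

*Step 2: matching moments.* Let $\Delta_{\mathcal T}$ be the Laplacian along $\mathcal T$. On polynomials, convolution with $\mathcal N(0,\gamma\Pi)$ acts as the terminating series $\exp(\gamma\Delta_{\mathcal T}/2)$. For $\deg P\le n$, define
$$\Lambda(P)=\int\big[\exp\{(\gamma-\eta)\Delta_{\mathcal T}/2\}P-P\big](\xi)\,\mu(d\xi,d\gamma).$$
Markov's inequality states that $\sup_{[-1,1]}|P'|\le n^2\sup_{[-1,1]}|P|$ in one variable. Hence $\Delta_{\mathcal T}$ has norm at most $pn^4$ on these polynomials, in the supremum norm on $\xi+B_0$. By (6),
$$|\Lambda(P)|\le\big(\exp(\eta pn^4/2)-1\big)C_0^n\int|P|\,d\lambda .$$

Take $n=\lfloor c_0\log(1/\eta)\rfloor$ with $c_0=1/(2\log C_0)$. For small $\eta$, the factor before the integral is at most one. The Hahn–Banach theorem in $L^1(\lambda)$ gives $q$ with $|q|\le1$ and $\Lambda(P)=\int Pq\,d\lambda$. Applying this identity to $\exp(\eta\Delta_{\mathcal T}/2)P$ shows that the signed measure
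$$\sigma=(\mu_0+q\lambda)*\mathcal N(0,\eta\Pi)-\int\mathcal N(\xi,\gamma\Pi)\,\mu(d\xi,d\gamma)$$
annihilates all polynomials of degree at most $n$. Note that $e=\sigma*\varphi$.

*Step 3: the remainder.* Fix $\rho>1$ with $c_0\log\rho>\ell$. Extend $\varphi$ analytically to $\mathbb C^p$, and put $e_t(z)=\int\varphi(z-t\xi)\,\sigma(d\xi)$ for complex $|t|\le\rho$. There is a constant $C_1$, depending only on $\rho$, $\beta$ and $p$, such that
$$|\varphi(z-t\xi)|+|\nabla\varphi(z-t\xi)|\le C_1\exp(-\beta|z|^2/2+C_1|\xi|^2).$$
Since $\operatorname{supp}\lambda$ is compact, $\int\exp(C_1|\xi|^2)\,d|\sigma|$ is bounded uniformly over $\mu$ and small $\eta$. So $e_t(z)$ and $\nabla e_t(z)$ are holomorphic in $|t|<\rho$ and bounded there by $C\exp(-\beta|z|^2/2)$.

Their Taylor coefficients of order $j\le n$ at $t=0$ are $\sigma$-integrals of polynomials of degree at most $j$, and hence vanish. The Schwarz lemma at $t=1$ gives
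$$|e(z)|+|\nabla e(z)|\le C\rho^{-(n+1)}\exp(-\beta|z|^2/2).$$
Finally, $C\rho^{-(n+1)}\le C\eta^{c_0\log\rho}\le\eta^\ell$ for small $\eta$. ∎

**Proof of Lemma 5.** Write $\varphi^\xi=\varphi(\cdot-\xi)$ and $\bar f(\xi)=\int f\varphi^\xi$, so that $\int\bar f\,d\pi=0$. We first solve the Stein equation for each $\varphi^\xi$ by the semigroup method of Barbour (1990). With $\zeta\sim\mathcal N(0,I)$, let
$$f_t(z)=\mathbb Ef\big(\xi+e^{-t}(z-\xi)+\sqrt{1-e^{-2t}}\,\zeta\big),\qquad h_\xi=\int_0^\infty\nabla f_t\,dt .$$
Gaussian integration by parts gives $|\nabla f_t|\le e^{-t}(1-e^{-2t})^{-1/2}\sup|f|$. Hence $|h_\xi|\le2\sup|f|$. Integrating the identity $\operatorname{div}(\varphi^\xi\nabla f_t)=\varphi^\xi\partial_tf_t$ over $t$ yields
$$\operatorname{div}(\varphi^\xi h_\xi)=\varphi^\xi\,(\bar f(\xi)-f).$$

To remove the term $\bar f(\xi)$, define
$$\Psi=\iint\bar f(\xi)\,(\xi-\xi')\int_0^1\varphi^{t\xi+(1-t)\xi'}\,dt\ \pi(d\xi)\,\pi(d\xi').$$
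Then
$$\operatorname{div}\Psi=-\iint\bar f(\xi)(\varphi^\xi-\varphi^{\xi'})\,\pi(d\xi)\,\pi(d\xi')=-\int\bar f(\xi)\varphi^\xi\,\pi(d\xi).$$
For $\xi,\xi'$ in the compact support of $\pi$,
$$\varphi^{t\xi+(1-t)\xi'}=e^{t(1-t)|\xi-\xi'|^2/2}(\varphi^\xi)^t(\varphi^{\xi'})^{1-t}\le C(\varphi^\xi+\varphi^{\xi'}).$$
Thus $|\Psi|\le Cg\sup|f|$. The field $h=g^{-1}\big(\int\varphi^\xi h_\xi\,\pi(d\xi)+\Psi\big)$ has the required properties. ∎
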